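# Nearly Tight Approximation Bounds for Crowdsourced Entity Resolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to find all duplicates among $n$ records with few pairwise questions to a crowd, given a match probability for each candidate pair. Vesdapunt, Bellare and Dalvi gave strategies within a factor $O(k)$ of the optimal expected number of questions, where $k$ is the expected number of clusters. When most records have no duplicate, $k=\Theta(n)$, and every strategy meets this bound. We give a deterministic polynomial-time strategy with ratio $O(1+\bar d)$ on every instance, where $\bar d$ is the expected number of clusters with *at least two* records. We also show that the linear dependence on $\bar d$ is essentially optimal: unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time strategy has ratio $O(n^{1-\varepsilon})$. On bipartite candidate graphs, where the earlier strategies can lose a factor $\Omega(n)$, our method has ratio 8.

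## 1. INTRODUCTION

Entity Resolution (ER) asks which records of a database describe the same object. A library catalog may list (a) `Moby-Dick`, (b) `Moby Dick; or, The Whale` and (c) `Why Read Moby-Dick?`. String similarity makes all three pairs plausible, while a person sees that only (a) and (b) match. Hybrid systems therefore let a model score the candidate pairs and ask people about some of them. Transitivity settles the remaining pairs.

Vesdapunt et al. [17] formalized the task of minimizing the expected number of questions. They showed that every strategy is within $O(n)$ of optimal, and they gave two strategies within $O(k)$, where $k$ is the expected number of clusters. They also stated that exact optimization is NP-hard. To our knowledge, these are still the best upper and lower bounds for general instances. The sharper later analyses [5, 9, 10] assume a noise model for the scores.

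The parameter $k$ counts every record that has no duplicate. We show that such records cost only a constant factor. Let $d$ be the number of clusters with at least two records, let $r$ be the number of records in those clusters, and let $\bar d=\mathbb E[d]\le k$. Write $\mathrm{OPT}$ for the optimal expected cost. Our contributions are these.

- We give a deterministic polynomial-time strategy whose expected cost, on every instance, is at most
$$16\,\mathrm{OPT}+14\,\mathbb E[rd]\ \le\ (16+84\,\bar d)\,\mathrm{OPT}.$$
Nothing is assumed about the graph, the probabilities or the cluster sizes (Theorem 15).
- We prove that no polynomial-time strategy has ratio $O(n^{1-\varepsilon})$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The exponent of $\bar d$ therefore cannot be lowered (Theorem 8).
- We obtain ratio 8 on bipartite graphs and ratio 21 on triangle-free graphs (Theorem 12).
- We show that all three strategies analyzed in [17] can be $\Omega(n)$ worse than optimal on instances where our ratio is constant (Section 3.2).

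## 2. PROBLEM FORMULATION

We use the model of [17]. An instance is a graph $G$ on a set $\mathbb X$ of $n$ records, with a rational probability $p(e)\in(0,1)$, written in binary, on each edge. A *clustering* is a partition of $\mathbb X$ into cliques of $G$, and $L(G)$ is the set of clusterings. The distribution $\mathbf Q$ draws the edges independently and conditions on the result being a clustering. In terms of the *odds* $w_e=p(e)/(1-p(e))$,
$$\mathbf Q(C)\ \propto \prod_{e\text{ inside a cluster of }C} w_e .$$

A *query* asks whether two records are in the same cluster of a hidden $C\sim\mathbf Q$. A *strategy* $\pi$ makes queries adaptively until only one member of $L(G)$ agrees with the answers. It makes $\mathrm{cost}(\pi,C)$ queries on $C$, and $\mathrm{cost}(\pi)$ is the expectation of this number. Let $\pi_{opt}$ be a decision tree of minimum cost, and let $\mathrm{OPT}=\mathrm{cost}(\pi_{opt})$. The *ratio* of $\pi$ is $\mathrm{cost}(\pi)/\mathrm{OPT}$.

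A strategy is *efficient* if it is carried out by a polynomial-time algorithm on input $(G,p)$. The algorithm may be randomized, but it must always identify $C$.

**PROBLEM 1 (APPROXIMATE CROWD-CC).** *Find an efficient strategy with the smallest possible ratio.*

A record is a *singleton* of $C$ if it is alone in its cluster. We write $d(C)$ for the number of clusters of size at least two, and $r(C)$ for the number of records in them. We write $\ell(C)$ for the number of edges of $G$ that join two singletons. For a nonnegative vector $x$, let $x(S)=\sum_{e\in S}x_e$, and let $|x|$ be the sum of all its coordinates.

## 3. COMPLEXITY ANALYSIS

### 3.1 Bounds for arbitrary strategies

Parts (a) and (b) below are the arguments of Lemmas 4 and 5 of [17].

**LEMMA 1.** *Let $\pi$ be a strategy and let $C,C'\in L(G)$.*

*(a) The YES answers of $\pi$ on $C$ connect each cluster of $C$.*

*(b) $\ell(C)\le \mathrm{cost}(\pi,C)$.*

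*(c) $r(C')\le 6\,\mathrm{cost}(\pi,C)$. In particular, $r(C')\le 6\,\mathrm{OPT}$.*

**PROOF.** If (a) failed, we could split a cluster without changing any answer. If an edge between two singletons were not queried, we could merge them without changing any answer. This gives (b).

Thus $\pi$ receives at least $r(C)/2$ YES answers and at least $\ell(C)$ NO answers. Take a maximum matching of $G$, of size $\nu$. Each of its edges either joins two singletons of $C$ or contains a non-singleton, so $\nu\le\ell(C)+r(C)\le2\,\mathrm{cost}(\pi,C)$. A clique of size $s\ge2$ contains at least $s/3$ disjoint edges, so $r(C')\le3\nu$. □

### 3.2 Analysis of the earlier strategies

Three strategies are analyzed in [17], and each skips answers that can be inferred.

- $\pi_{dec}$, due to Wang et al. [19], asks edges in decreasing order of probability.
- $\pi_{rand}$ asks edges in random order.
- $\pi_{node}$ sorts records by decreasing sum of incident probabilities, and compares each with earlier records until it finds a match.

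In both examples below we let $W\to\infty$. Then $\mathbf Q$ concentrates on one clustering, and $\pi_{node}$ sorts by degree.

**EXAMPLE 2 (few duplicates).** Take three disjoint triangles with odds $W^2$ on each edge. Join one corner of each triangle to all $n-9$ other records, with odds $W^3$. A whole triangle contributes $W^6$, and any other use of its records contributes at most $W^5$. So $\bar d\to3$ and $\mathrm{OPT}\to6$.

Both $\pi_{dec}$ and $\pi_{node}$ begin by asking all $3(n-9)$ outer edges. The strategy $\pi_{rand}$ asks an outer edge whenever it precedes the two triangle edges at its corner, which has probability $1/3$.

**EXAMPLE 3 (a bipartite graph).** For even $m$, join $u_i$ to $v_j$ whenever $1\le i\le j\le m$. The odds are $W$ if $i=j$ and $2W$ otherwise. The only perfect matching is $\{u_iv_i\}$, so $\mathrm{OPT}\to m$.

The strategy $\pi_{dec}$ first asks all edges with $i<j$. The strategy $\pi_{node}$ first asks the $m^2/4$ edges with $i\le m/2<j$. The strategy $\pi_{rand}$ asks $u_iv_j$ whenever it precedes $u_iv_i$ and $u_jv_j$, which again has probability $1/3$.

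All three strategies thus have ratio $\Omega(n)$ in both examples, so our bounds require a new strategy.

### 3.3 Complexity of approximating $\pi_{opt}$

Hiding one hard problem in the instance does not suffice, because the strategy can learn its solution from the crowd. We instead hide many problems in a shared pool of records and switch each on or off at random. A cheap strategy must then make good guesses about problems that are switched off. We can simulate the crowd for such a problem without knowing its solution.

**Tasks.** Let $s$ be large. Fix a NAND circuit with $t$ wires, counting inputs and gate outputs, where $s\le t=O(s^3)$. It reads a 3-CNF formula on $s$ variables, up to $s+2$ affine equations modulo 2, and an assignment. It outputs 1 when the assignment satisfies both the formula and the equations.

Let $q$ be a power of two with $2\le q\le2^s$. A *task* is a sequence $\tau=(\tau_0,\dots,\tau_{q-1})$ of partial wire assignments $\tau_z\in\{0,1,*\}^t$. A *solution* is a pair $(z,b)$ such that $b\in\{0,1\}^t$ respects all gates and extends $\tau_z$. The task is *valid* if it has exactly one solution, and we then call $z$ its *tag*.

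**The graph.** Put $D=t^3$, $m=Dq$ and $R=12tD$. Given valid tasks $\tau^1,\dots,\tau^m$ with solutions $(z_j,b^j)$, we create the following records.

- There are $m$ *anchors*. Anchor $j$ has *slope* $y_j=j\bmod q$.
- A *location* is an integer triple $(i,h,\beta)$ with $1\le i\le t$, $0\le h<(t+1)q$ and $\beta\in\{0,1\}$. Its *layer* is $i$. Each of the $\Lambda=2t(t+1)q$ locations holds $R$ *pool records*.
- Each pool record has its own *pendant*.

Hence $n=m+2\Lambda R=\Theta(t^6q)$.

Each pool record is adjacent to its pendant and to all pool records in other layers. Anchor $j$ is adjacent to the records at $(i,h,\beta)$ if $z=h-iy_j$ lies in $\{0,\dots,q-1\}$ and $\tau^j_z(i)\in\{\beta,*\}$. There are no other edges.

The *locations of $j$* are $(i,z_j+iy_j,b^j_i)$ for $1\le i\le t$. A clustering is *regular* if both of the following hold:

- Each anchor is either a singleton (*inactive*), or its cluster consists of itself and one record from each of its locations (*active*).
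- Every remaining pool record is paired with its pendant.

**LEMMA 4.** *From the tasks alone, we can compute in time $n^{O(1)}$ odds under which a regular clustering with $g$ active anchors has probability proportional to $R^{-tg}$, and irregular clusterings have total probability at most $n^{-2}$.*

**PROOF.** Call a clique *full* if it consists of an anchor $j$ and one record from each layer, say at locations $(i,h_i,b_i)$. Define
$$\Phi=\sum_{i<t}(h_{i+1}-h_i-y_j)^2+\sum_{\text{gates }o=\mathrm{NAND}(i,i')}\psi(b_i,b_{i'},1-b_o),$$
where $\psi(u,v,c)=uv-2(u+v)c+3c$ is Rosenberg's penalty [14]. On bits, $\psi$ is a nonnegative integer that vanishes exactly when $c=uv$. So $\Phi\ge0$. By the rule for anchor edges and the validity of $\tau^j$, equality holds exactly when the clique uses the locations of $j$.

Each monomial of $\Phi$ involves at most two members of the clique. Assign each monomial to a fixed pair of positions containing those members. This writes $\Phi$ as a sum of integers $\phi(e)$ over the edges of the clique, where $\phi(e)$ depends only on the endpoints of $e$ and $|\phi(e)|\le n^{O(1)}$.

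Let $A=2+2(t+1)^2\max_e|\phi(e)|$ and $B=A(t+1)/2$. Give pendant edges the *score* $B$, and all other edges the score $A-\phi(e)$. Consider the total score of a cluster containing $c\ge1$ pool records.

- A pendant pair scores $cB$.
- A full clique scores $cB-\Phi$.
- Any other cluster has at most $ct/2$ edges, and so scores at most $Act/2+A/2-1\le cB-1$.

Regular clusterings therefore score $\Lambda RB$, and all others score at least 1 less.

Let $W=n^{n+2}$. Give each edge odds $W^{\text{score}}$, divided by $R$ if the edge meets an anchor. After dividing all clustering weights by $W^{\Lambda RB}$, a regular clustering has weight $R^{-tg}$, and one of them has weight 1. Each of the at most $n^n$ irregular clusterings has weight at most $1/W$. □

**LEMMA 5.** *On these instances, $\mathrm{OPT}=O(t^8q)$.*

**PROOF.** Ask every pendant edge, and compare each anchor with all records at its locations. If $C$ is regular, the YES answers form exactly its clusters. Each cluster contains an anchor or a pendant, and no two such records are adjacent. So no merge is possible and $C$ is determined. If $C$ is irregular, finish with at most $n^2$ queries. The expected cost is at most $\Lambda R+mtR+1$. □

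Let $\mathbf Q_{reg}$ be $\mathbf Q$ conditioned on regularity. An instance is *balanced* if no location is a location of more than $6D$ anchors.

A query *names* the pair $(j,z)$, where $0\le z<q$, if it is an edge and each endpoint is either anchor $j$ or a pool record at some $(i,z+iy_j,\cdot)$. An edge at an anchor names one pair. An edge between two layers determines the slope and $z$, so every query names at most $D$ pairs. A run *hits* anchor $j$ if some query names $(j,z_j)$.

**LEMMA 6.** *On a balanced instance with $C\sim\mathbf Q_{reg}$, every strategy hits more than $m/20$ inactive anchors with probability at least $9/10$.*

**PROOF.** Fix the random choices of the strategy, and use the weights $R^{-tg}$. Given a set of $g$ active anchors, choose their records one at a time. Each choice has at least $R-6D$ options, so these clusterings have total weight at least $(1-\frac1{2t})^{tg}\ge2^{-g}$. Summing over all sets of anchors, the regular clusterings have weight at least $(3/2)^m>2^{0.58m}$.

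Call a regular $C$ *bad* if at most $m/20$ inactive anchors are hit. A query inside an anchor's cluster hits that anchor, so all active anchors are hit by Lemma 1(a). Order the hit anchors by the time of their first hit, breaking ties by index. Encode a bad $C$ by the following data:

1. For each location, the list of its records that belong to active anchors, in this order of the anchors.
2. A bit for each hit anchor in this order, with 1 meaning active, padded with ones to length $m$.

The code determines $C$, because it lets us replay the run. A non-edge gets the answer NO. A pendant edge gets YES exactly when its pool record is on no list. For any other query, we first read the bits of the newly hit anchors, and give each active one the next record from each of its $t$ lists. The answer is YES exactly when both endpoints lie in one of the clusters built so far.

Fix the lengths of the lists, and let $N$ be their sum. There are at most $R^N$ choices of lists, and each resulting clustering has weight $R^{-N}$. At most $2^{0.29m}$ strings of length $m$ have at most $m/20$ zeros. For large $t$, there are at most $(6D+1)^\Lambda\le2^{0.1m}$ choices of lengths. So the bad clusterings have weight at most $2^{0.39m}$, and probability at most $2^{-0.19m}\le1/10$. □

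**LEMMA 7.** *There is a constant $c_0>0$ with the following property. If an efficient strategy $\pi$ has ratio $\rho\le c_0n/t^{14}$ on all these instances, then a circuit of size $n^{O(1)}$ maps every valid task to a set of at most $q/2$ values containing its tag. The exponent depends only on $\pi$.*

**PROOF.** Fix any distribution $\mathcal D$ on valid tasks. Draw $m$ tasks independently from $\mathcal D$, shift the indices of each cyclically by an independent uniform amount, and build the instance.

Conditioned on the unshifted tasks, the tags are independent and uniform. So each location belongs to each anchor with probability at most $1/q$, independently over anchors. By the Chernoff bound, the instance is balanced with probability at least $1-\Lambda2^{-6D}\ge3/4$.

Run $\pi$ on $C\sim\mathbf Q_{reg}$, pick an anchor $j$ uniformly, and let $L_j$ be the set of $z$ for which $(j,z)$ is named. On every instance, Lemmas 4 and 5 give
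$$\mathbb E|L_j|\le \frac{D\cdot2\rho\,\mathrm{OPT}}{m}=O(\rho t^8)\le \frac q{40000},$$
provided $c_0$ is small enough. Say that the run *succeeds* if $z_j\in L_j$ and $|L_j|\le q/200$. By Lemma 6 and Markov's inequality,
$$\Pr[\,j\text{ is inactive and the run succeeds}\,]\ \ge\ \tfrac34\left(\tfrac9{200}-\tfrac1{200}\right)>\tfrac1{40}.$$

Now draw $C$ from $\mathbf Q_{reg}$ conditioned on $j$ being inactive. For each fixed instance and $j$, the conditional probability of success is at least the joint probability. So the run still succeeds with probability at least $1/40$.

By Lemma 4, this conditional law of $C$ does not depend on the $j$-th task. We may therefore fix $j$, the other tasks, all shifts, $C$ and the random choices of $\pi$, while keeping success probability at least $1/40$ over the $j$-th task alone.

These fixed data define a *guesser* of circuit size $n^{O(1)}$. It shifts its input task, puts it in position $j$, builds the instance, and runs $\pi$ with answers taken from $C$. It outputs $L_j$ with the shift undone if $|L_j|\le q/200$, and the empty set otherwise.

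There are finitely many guessers and tasks, and $\mathcal D$ was arbitrary. By the minimax theorem, some distribution on guessers lists the tag of each valid task with probability at least $1/40$. There are at most $3^{tq}$ tasks. Hoeffding's inequality and a union bound thus give $N=O(tq)$ guessers such that, for each valid task, at least $N/80$ of them list its tag. Output the values listed that often. There are at most $80\cdot q/200<q/2$ of them. □

**THEOREM 8.** *If an efficient strategy has ratio $O(n^{1-\varepsilon})$ for some $\varepsilon>0$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If one has ratio $O(n/\log^{43}n)$, then 3-SAT on $s$ variables has circuits of size $O(2^{\delta s})$ for every $\delta>0$, contradicting the non-uniform Exponential Time Hypothesis.*

**PROOF.** We first show that the circuit of Lemma 7 yields circuits of size $n^{O(1)}$ for 3-SAT.

Suppose a formula and its equations have exactly one satisfying assignment. We maintain $q$ distinct strings of equal length, one of which is a prefix of that assignment. We start with all strings of length $\log_2q$.

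Let $\tau_z$ fix the formula and the equations, set the output wire to 1, and set the first bits of the assignment to the $z$-th string. This task is valid, so Lemma 7 lets us discard half of the strings and keep the correct one. Extend each survivor by both possible bits and repeat. At length $s$, test all the strings.

By the Valiant–Vazirani theorem [16], adding at most $s+2$ random affine equations to a satisfiable formula leaves exactly one solution with probability $\Omega(1/s)$. There are $2^{O(s^3)}$ formulas, so some fixed polynomial number of systems contains a successful one for every satisfiable formula. Try them all, and accept only a verified assignment.

For the first claim, take the least power of two $q\ge t^{15/\varepsilon}$. Then $n=s^{O(1)}$ and $n^{1-\varepsilon}=o(n/t^{14})$. For the second, take $q=2^{\lceil\eta s\rceil}$ for a small constant $\eta>0$. Then $t^{14}=O(s^{42})=o(\log^{43}n)$, and the circuits have size $2^{O(\eta s)}$. □

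Since $\bar d\le k\le n$, the first claim also rules out the ratios $O(k^{1-\varepsilon})$ and $O((1+\bar d)^{1-\varepsilon})$.

## 4. ALGORITHMS

Our strategy splits the records into two parts, resolves each part, and then matches the clusters of one part to those of the other. We describe the matching step first.

### 4.1 Charge-Based Querying

The answers received so far form a *matching state* if there are a partition of $\mathbb X$ into *blocks* and a graph $H$ on the blocks with the following property. The clusterings consistent with the answers are exactly the clusterings $C_M$ obtained by merging blocks along a matching $M$ of $H$.

For an edge $XY$ of $H$, put $w_{XY}=\prod_{u\in X,v\in Y}w_{uv}$. Conditioned on the answers,
$$\Pr[M]=\frac1Z\prod_{e\in M}w_e,\qquad Z=\sum_{M'}\prod_{e\in M'}w_e .$$

To query $XY$, we ask any pair in $X\times Y$. A NO deletes the edge. A YES merges $X$ and $Y$ and deletes all their edges. In both cases we are again in a matching state.

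Set $(\gamma,K)=(2,8)$ if the initial graph $H$ is bipartite, and $(\gamma,K)=(3,21)$ otherwise. We will compute weights on the edges of $H$ such that $\pi_{opt}$ must query, in expectation, a $1/K$ fraction of the total weight.

Let $P$ be the convex hull of the indicator vectors of the matchings of $H$. For $x\in P$, let $h(x)$ be the largest entropy, in natural logarithms, of a random matching with mean $x$.

**LEMMA 9.** *For all $x\in P$, we have $h(x)\ge\sum_e x_e\ln(1/x_e)-(\gamma-1)|x|$.*

The bipartite case follows from Lelarge [7]. For perfect matchings in general graphs the inequality is proved in [12], and the argument by face dimension and covariance trace below is taken from there. We adapt it because we need all matchings, with an error proportional to $|x|$.

**PROOF.** Let $F$ be the smallest face of $P$ containing $x$, and let $E'=\{e:0<x_e<1\}$. We first show that
$$|E'|-\dim F\le\gamma\,x(E').\tag{1}$$
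An edge of value 1 meets no edge of $E'$, so we may work in the graph with edge set $E'$.

By Edmonds' theorem [15, Ch. 25], its matching polytope is described by nonnegativity, the degree constraints, and the constraints $x(E'[U])\le(|U|-1)/2$ for odd vertex sets $U$ with $|U|\ge3$. The odd sets are unnecessary in bipartite graphs. The left side of (1) is the rank of the tight degree and odd-set constraints. At most $2x(E')$ degree constraints are tight, which settles the bipartite case.

In general, every integer objective has an optimal dual solution whose odd sets form a laminar family (Cunningham and Marsh; see [15, Ch. 25]). By complementary slackness, every rational vector in the normal cone at $x$ is then spanned by the tight degree constraints and some laminar family of tight odd sets. Rational vectors are dense in the cone and there are finitely many families, so one family serves for the whole cone.

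An odd set $U$ contains at most $(|U|-1)/2$ members of this family. To see this, repeatedly contract a minimal member, which removes at least two vertices each time. The maximal members are disjoint and tight, so the family has at most $x(E')$ members. This proves (1).

Now fix $c>\gamma-1$ and put $g(\xi)=-\xi\ln\xi+c(1-\xi)\ln(1-\xi)$. The function $h$ is concave on a polytope, hence lower semicontinuous [13, Thm. 10.2]. So $h(x)-\sum_eg(x_e)$ attains its minimum at some $x\in P$.

Suppose the face $F$ of this point has positive dimension. We use standard facts about exponential families [18, Ch. 3]. The function $h$ is smooth on the relative interior of $F$. The covariance matrix $\Sigma$ of the maximum-entropy law with mean $x$ has the direction space of $F$ as its range. On that space, the Hessian of $h$ at $x$ is $-\Sigma^{-1}$.

Let $\Gamma$ be the diagonal matrix on $E'$ with entries $-g''(x_e)=1/x_e-c/(1-x_e)$. Minimality gives $\Gamma\succeq\Sigma^{-1}$ on the direction space of $F$. Thus $\sigma\,v^{\mathsf T}\Gamma v\ge1$ for every unit eigenvector $v$ of $\Sigma$ with eigenvalue $\sigma>0$. Summing over an orthonormal basis of such eigenvectors gives
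$$\dim F\le\operatorname{tr}(\Gamma\Sigma)=\sum_{e\in E'}x_e(1-x_e)\Big(\frac1{x_e}-\frac c{1-x_e}\Big)=|E'|-(1+c)\,x(E').$$
This contradicts (1). So the minimum is attained at a vertex of $P$, where its value is 0. Finally, use $(1-\xi)\ln(1-\xi)\ge-\xi$ and let $c\downarrow\gamma-1$. □

**LEMMA 10.** *If $H$ has an edge, we can compute in deterministic polynomial time a positive rational vector $a$ on its edges such that every matching $M$ satisfies*
$$\Pr[M]\le \exp(-|a|/K)\prod_{e\in M}a_e .\tag{2}$$

**PROOF.** For a real vector $y$ on the edges, define
$$\mu(y)=\max_M\sum_{e\in M}(\ln w_e-y_e),\qquad S(y)=\sum_e\exp(y_e),\qquad f(y)=\mu(y)+\exp(-\gamma)S(y).$$
The function $f$ is convex and tends to infinity as $\|y\|\to\infty$, so it has a minimizer $y^*$.

The condition $0\in\partial f(y^*)$ says that the vector $x_e=\exp(y^*_e-\gamma)$ is a convex combination of matchings attaining $\mu(y^*)$. Hence
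$$f(y^*)=\sum_ex_e\ln\frac{w_e}{x_e}-(\gamma-1)|x|\ \le\ \sum_ex_e\ln w_e+h(x)\ \le\ \ln Z,$$
by Lemma 9 and the Gibbs inequality.

Let $\beta=\sum_e(1+|\ln w_e|)$. Since $\ln w_e-y_e^*\le f(y^*)\le f(0)\le\beta$ and $x_e\le1$, every $y_e^*$ lies in $[-2\beta,3]$. On this box, $f$ has a polynomial Lipschitz constant, and maximum-weight matching evaluates it to any precision.

Put $\omega=\min(1,\min_ew_e)$ and $\delta=\omega/3000$. The ellipsoid method [6] finds $y$ in the box with $f(y)\le f(y^*)+\delta$, in time polynomial in the input length and $\log(1/\delta)$.

We claim that $S(y)\ge\omega/3$. Otherwise $\mu(y)>1$. Adding 1 to every coordinate would then lower $\mu$ by at least 1 and raise the other term by less than $1/2$, contradicting near-optimality. So $\delta\le S(y)/1000$, and
$$\Pr[M]\le\exp\big(\mu(y)-\ln Z\big)\prod_{e\in M}\exp(y_e)\le\exp\big(-(\exp(-\gamma)-0.001)S(y)\big)\prod_{e\in M}\exp(y_e).$$
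Choose a rational $a_e$ between $\exp(y_e)$ and $1.01\exp(y_e)$. Then (2) holds, because $(\exp(-\gamma)-0.001)/1.01>1/K$ for both choices of $(\gamma,K)$. □

Let $T(M)$ be the set of edges $XY$ of $H$ such that $\pi_{opt}$, run from the start on $C_M$, asks some pair in $X\times Y$.

**LEMMA 11.** *If $a$ satisfies (2), then $\mathbb E\,a(T(M))\ge|a|/K$.*

**PROOF.** Lemma 1(a) gives $M\subseteq T(M)$. Form a random edge set $J$ by including each $e$ independently with probability $a_e/(1+a_e)$.

The events $J\cap T(M)=M$ are disjoint for distinct matchings $M$. Indeed, consider the first query on which the runs of $\pi_{opt}$ on $C_M$ and $C_{M'}$ get different answers. It belongs to an edge of $T(M)\cap T(M')$ that lies in exactly one of $M$ and $M'$. Therefore
$$1\ \ge\ \sum_M\frac{\prod_{e\in M}a_e}{\prod_{e\in T(M)}(1+a_e)}\ \ge\ \sum_M\Pr[M]\exp\big(|a|/K-a(T(M))\big).$$
Jensen's inequality finishes the proof. □

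Our algorithm uses $a$ as the rates at which it pays for edges.

**Algorithm 1** $\pi_{charge}$

```
1: give every edge of H charge 0
2: while H has an edge do
3:     compute a for the current H by Lemma 10
4:     add θ·a_e to the charge of each edge e of H, where θ ≥ 0
       is the least value that gives some edge of H charge 1
5:     query one edge of H with charge 1, and update H
6: end while
```

Each round deletes an edge. If we scale $a$ to integers, each round multiplies the common denominator of the charges by a single $a_e$. So the running time is polynomial.

**THEOREM 12.** *Suppose a deterministic strategy always reaches a matching state and then runs $\pi_{charge}$. The expected number of queries made by $\pi_{charge}$ is at most $21\,\mathrm{OPT}$, and at most $8\,\mathrm{OPT}$ if $H$ is always bipartite. In particular, $\pi_{charge}$ has ratio at most 21 on triangle-free graphs $G$, and at most 8 on bipartite graphs $G$.*

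**PROOF.** Let $T$ be the set $T(M)$ for the initial matching state and the true clustering $C$. Then $|T|\le\mathrm{cost}(\pi_{opt},C)$. Let $\theta_i$ and $a^i$ be the values in round $i$, taken to be zero on deleted edges and after termination. Both are determined by the answers received before round $i$. Conditioning on those answers and applying Lemma 11 gives
$$\mathbb E\big[\theta_i|a^i|\big]\le K\,\mathbb E\big[\theta_i\,a^i(T)\big].$$
Every queried edge has received charge 1, and no edge receives more. Hence
$$\mathbb E[\#\text{queries}]\le\mathbb E\sum_i\theta_i|a^i|\le K\,\mathbb E\sum_i\theta_i\,a^i(T)\le K\,\mathbb E|T|\le K\cdot\mathrm{OPT}.$$
If $G$ is triangle-free, the empty set of answers is already a matching state, with $H=G$. □

### 4.2 Two-Sided Querying

It remains to reach a bipartite matching state cheaply in an arbitrary graph. We use a variant of $\pi_{node}$, which we call a *scan*.

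A scan takes the records in a given order and maintains the restriction of $C$ to those already placed, as a set of blocks. To place a record $v$, it considers the blocks whose members are all adjacent to $v$. It compares $v$ with one member of each, *trying blocks of size at least two first*. It stops at the first YES and adds $v$ to that block. If there is no YES, then $v$ starts a new block.

In the next two lemmas we fix $C$ and write $d,r,\ell$ for its parameters.

**LEMMA 13.** *Let $Y$ be an initial segment of the order, and suppose $G[Y]$ has maximum degree at most $\Delta$. Then the scan places $Y$ with at most $\ell+rd+3d\Delta$ queries.*

**PROOF.** We classify the queries by the record $v$ being placed.

If $v$ is a singleton of $C$, it is compared either with another singleton or with part of a larger cluster. There are at most $\ell$ queries of the first kind. In a query of the second kind, $v$ is adjacent to the first placed record of that cluster. So there are at most $d\Delta$ of them.

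At most $2d$ records come first or second in a cluster of size at least two. Each uses at most $\Delta$ queries.

Every other record belongs to a block that already has size at least two. There are at most $d$ such blocks, and they are tried first. These records use at most $rd$ queries in total. □

One scan can be expensive, because a duplicate record may be adjacent to many singletons. We avoid this cost by separating records of high degree from records of low degree. The right threshold depends on $C$, so we let two scans find it.

**Algorithm 2** $\pi_{two}$

```
1: sort the records x_1, ..., x_n by non-increasing degree in G
2: start two separate scans, forward from x_1 and backward from x_n
3: let them alternate, one query each, until every record has been
   placed by at least one scan (steps needing no query are immediate)
4: run π_charge
```

**LEMMA 14.** *Line 3 makes at most $8\ell+14rd$ queries and ends in a matching state with $H$ bipartite.*

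**PROOF.** If $r=0$, a whole scan costs at most $\ell$, and the query bound follows. Suppose $r>0$. By Lemma 13, the forward scan places the first $\min(2r,n)$ records with at most $\ell+7rd$ queries.

If $n>2r$, let $\Delta$ be the degree of $x_{2r+1}$. At least $r$ of the first $2r$ records are singletons, and each of them has at least $\Delta-r$ singleton neighbors. So $r(\Delta-r)\le2\ell$. Since $d\le r/2$, the backward scan places $x_n,\dots,x_{2r+1}$ with at most
$$\ell+rd+3d\,(r+2\ell/r)\le4\ell+4rd$$
queries. Line 3 therefore ends by the time each scan has made $4\ell+7rd$ queries.

Let $A$ be the set placed by the forward scan, and let $B=\mathbb X\setminus A$. The answers determine the restrictions of $C$ to $A$ and to $B$. Take their parts as blocks, and join a block in $A$ to a block in $B$ when their union is a clique of $G$. The clusterings with these two restrictions correspond exactly to the matchings of this bipartite graph.

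The restrictions imply all answers inside $A$ or inside $B$. An answer between $A$ and $B$ either concerns a non-edge of the bipartite graph and says nothing new, or concerns an edge and is handled by the update rule of Section 4.1. □

**THEOREM 15.** *The strategy $\pi_{two}$ is deterministic and efficient, and on every instance*
$$\mathrm{cost}(\pi_{two})\ \le\ 16\,\mathrm{OPT}+14\,\mathbb E[rd]\ \le\ (16+84\,\bar d)\,\mathrm{OPT}.$$

**PROOF.** By Lemmas 14 and 1(b), line 3 costs at most $8\,\mathrm{OPT}+14\,\mathbb E[rd]$ in expectation. By Theorem 12, line 4 costs at most $8\,\mathrm{OPT}$. Lemma 1(c) gives $r\le6\,\mathrm{OPT}$ for every clustering, so $\mathbb E[rd]\le6\,\bar d\cdot\mathrm{OPT}$. □

## 5. RELATED WORK

Wang et al. [19] used transitivity to save crowd questions. Vesdapunt et al. [17] gave the model and the $O(k)$ guarantee improved here. Their analysis of $\pi_{node}$ bounds its cost by $nk$. Theorem 15 removes the singletons from both factors, at an additive cost of $O(\mathrm{OPT})$.

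Firmani et al. [5] and Mazumdar and Saha [9, 10] treat the scores as noisy observations of a fixed clustering, and their improved bounds depend on the noise model. Mande et al. [8] study the worst-case number of edge queries needed to learn a matching, with no prior. Ashtiani et al. [2] prove hardness for clustering with logarithmically many queries by trying all sequences of answers. That method does not reach the nearly $n^2$ queries allowed in Theorem 8.

Several of our tools have earlier sources. Lemma 9 adapts [12], and Lemma 10 uses the dual of an entropy relaxation of the kind used for approximate counting in [1]. Paying for queries gradually is familiar from work on priced information [3]. In the lower bound, concentrating $\mathbf Q$ with extreme odds follows [17]. Using solved instances as advice follows work on membership comparability [11], and the random planting and minimax step are in the spirit of Drucker's compression bounds [4].

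## 6. EXTENSIONS

With finer precision in Lemma 10, the constants 8 and 21 become $e^2+\varepsilon$ and $e^3+\varepsilon$. The last part of the proof of Lemma 14 applies to any split of the records. So once two sources have been deduplicated separately, linking them takes at most $8\,\mathrm{OPT}$ further queries in expectation, whatever the cluster sizes.

Our results are theoretical. The strategy solves a convex program before each query of its last phase, and we have not tested it on data. Theorem 8 uses probabilities exponentially close to 1, so it does not exclude better ratios when the odds are moderate.

## 7. CONCLUSION

We improved the approximation ratio for crowdsourced entity resolution from $O(k)$ to $O(1+\bar d)$, where $\bar d$ counts only the entities that have duplicates. We also showed that the exponent of $\bar d$ is optimal for polynomial-time strategies unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. On triangle-free candidate graphs, the same method achieves a constant ratio.
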